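# A Sharp Space Bound for Layered Conservative Update Sketches

Claude

*Autonomous unpublished manuscript*

***Abstract*—Einziger and Friedman view a conservative update sketch as a stack of Bloom filters, and ask for its smallest configuration with error below $\varepsilon N$ and failure probability $\delta$. This paper determines how far the layered design can be improved. Call a sketch *monotone* if it never underestimates and it answers with the minimum of nondecreasing, item dependent readings of single counters. As $\delta\to0$ and $\varepsilon\ln(1/\delta)\to0$, the least number of counters in a monotone sketch is $(6/\pi^2+o(1))\,\varepsilon^{-1}\ln(1/\delta)$. With fully random hashing, this is attained by a conservative update sketch whose $i$-th hash function stores counts divided by $i$. Every standard configuration needs asymptotically at least $3.42$ times as many counters. Moreover, one configuration with $m$ counters is near optimal over a polynomially wide range of $\varepsilon$, where standard sketches lose a factor of $\Omega(\log m)$. Sharp asymptotic constants are also given for known Zipf histograms of exponent above 1, both with unrestricted hashing and with any fixed number $d\ge2$ of hash functions.**

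## I. Introduction

Traffic monitors, caches and text processing systems often count more items than they can afford to name. They therefore hash each item to several shared counters and report the smallest one. *Conservative update* [9], also called *minimal increment* [5], improves this scheme by raising only the counters that hold the minimum.

Einziger and Friedman [8] analyze this policy through the *Layered Counting Sketch* (LCS), in which layer $k$ is the Bloom filter formed by the counters of value at least $k$. If $D_k$ items occur at least $k$ times, then all of them enter that layer. Hence, an absent item is overestimated by $k$ or more with probability at least $FP(D_k)$, the false positive rate of a filter holding $D_k$ items. It follows that no tuning of the standard sketch achieves failure probability $\delta$ with fewer than about $2.081\,D_k\ln(1/\delta)$ counters. They leave open how to minimize memory for given $\varepsilon$ and $\delta$.

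The barrier $FP(D_k)$ rests on a convention: all hash functions record level $k$ in the same layer. We show that dropping this convention breaks the barrier, and we find the barrier that replaces it. Our results concern streams of length $N$ that are fixed in advance, and our constructions use fully random hash functions.

1. **A lower bound.** When $\delta\to0$ and $\ln(1/\delta)=o(D_k)$, every monotone sketch needs $(6/\pi^2-o(1))D_k\ln(1/\delta)$ counters for error below $k$. Here $6/\pi^2\approx0.608$. The bound allows arbitrary hashing and unlimited counter precision, and it holds even if the counters are computed offline.

2. **A matching sketch for all streams.** For every $\eta>0$, a single conservative update sketch with $m$ counters has error at least $tN/m$ with probability at most $e^{-(\pi^2/6-\eta)t}$, for all $t$ between a constant and a small multiple of $\sqrt m$. It needs no knowledge of the stream. A sketch that reads its counters in the standard way needs $\Omega(m\log m)$ counters for the same tail.

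3. **A matching sketch for known distributions.** Under the same limits, the bound in item 1 is attained for regular histograms, which include Zipf histograms of exponent above 1. For these we also find the optimal constant with any fixed number $d\ge2$ of hash functions.

The constant has a short explanation. Suppose that hash function $i$ records counts divided by $i$, and let $k=tN/m$. If the true counts were recorded, at most $iN/k$ of the recorded values would reach $k/i$. The Bloom formula would then give way to the product
$$\prod_{i\ge1}\left(1-e^{-i/t}\right)=e^{-(\pi^2/6+o(1))t}.$$
However, conservative update records inflated estimates, and it does so for an unbounded number of rare items. The work in the upper bounds lies in showing that this inflation costs nothing to first order.

Section II reviews earlier work, and Section III fixes the model. Section IV contains the analysis. Section V derives the optimal configurations, and Section VI closes with limitations and open questions.

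## II. Related Work

The Count-Min sketch [6] achieves the $(\varepsilon,\delta)$ guarantee with about $e\,\varepsilon^{-1}\ln(1/\delta)$ counters. Its conservative variant, the CU-Sketch, inherits this bound. The CU-Sketch has since been studied through fluid limits [4], per item bounds for i.i.d. streams [2], a phase transition for uniform streams [10], and Markov chains for streams of distinct items [3]. These works analyze the standard update, so the $FP(D_k)$ barrier applies to the sketches they consider.

Weighting the entries of a sketch is an established idea. The closest work is the max-stable sketch of Stoev and Taqqu [15]. It stores maxima of counts multiplied by independent Fréchet weights, and it answers point queries with $\varepsilon^{-1}\ln(1/\delta)$ counters. It requires aggregated counts, and its authors note that it cannot be maintained under increments. Our harmonic sketch is a sparse, stratified relative that is maintained under increments and has a smaller constant.

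Li, Zhang and Zhang [12] combine weighted linear measurements with a minimum estimator for sparse signals, obtaining leading constants between $1$ and $e$. Reciprocal weights appear in priority sampling [7], and item dependent offsets appear in tropical group testing [17].

Our lower bound combines a correlation inequality with Jensen's inequality, as Aldridge [1] does for disguised items in group testing. The added ingredient is a bound on how many items can have high priority at one counter.

Algorithms that store item identifiers, such as Misra–Gries [14], use $O(1/\varepsilon)$ words. They are not monotone sketches, and our lower bounds do not apply to them.

## III. Preliminaries

### A. Streams

A stream is a sequence of $N\ge1$ items from a countably infinite universe, chosen independently of the random seed. We write $f_x$ for the count of $x$ and $\hat f_x$ for its estimate. The *histogram* is the multiset of counts, and $D_k$ is the number of items with $f_x\ge k$.

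A sketch has the *$(\varepsilon,\delta)$ guarantee* if $\Pr(\hat f_x-f_x\ge\varepsilon N)\le\delta$ for every stream and every item. As in [8], the hash functions are not charged to the memory.

### B. Monotone Sketches

**Definition** A *monotone sketch* has counters $C_1,\dots,C_m$ with values in a totally ordered set. The seed assigns each item $x$ a nonempty set $J(x)$ of *probed* counters, and a nondecreasing *reading* $r_{x,j}$ for each $j\in J(x)$. The estimate is
$$\hat f_x=\min_{j\in J(x)}r_{x,j}(C_j).$$
The counters may be computed in any way, provided that $\hat f_x\ge f_x$ always holds. The sketch is *unscaled* if every reading is the identity.

Count-Min, the CU-Sketch and Spectral Bloom Filters with the minimum estimator are unscaled. They remain so under any choice of row widths or of the number of probes per item.

### C. Constants and Tools

Let $\varphi(u)=-\ln(1-e^{-u})$. We use the standard facts
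$$\int_0^\infty\varphi(u)\,du=\frac{\pi^2}{6},\qquad \max_{u>0}u\varphi(u)=\ln^22 .$$

A *coupling* is a random vector $(U_1,\dots,U_d)$ whose coordinates are each uniform on $(0,1]$. Taking infima over couplings, define
$$\Psi_d(\lambda)=\inf E\prod_{i}\left(1-e^{-\lambda U_i}\right),\qquad \Lambda_d=\inf E\prod_i U_i .$$
For fixed $d$, we have $\Psi_d(\lambda)\sim\Lambda_d\lambda^d$ as $\lambda\to0$.

The *stratified* coupling is $U_i=(\sigma(i)-\xi_i)/d$, where $\sigma$ is a random permutation and the $\xi_i$ are independent and uniform on $[0,1)$. It gives $E\prod U_i=(2d)!/(4^d\,d!\,d^d)$. Jensen's inequality and Stirling's formula therefore yield
$$e^{-d}\le\Lambda_d\le\sqrt2\,e^{-d}.$$
Also, $\Lambda_2=1/6$, attained by $U_2=1-U_1$. The minimization defining $\Lambda_d$ is studied in [16].

We use three standard inequalities.

- *Harris* [11]: increasing events of independent bits are positively correlated.
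- *Bounded differences* [13]: if $X$ is a function of independent variables, and the $i$-th one can change it by at most $c_i$, then $\Pr(X>EX+t)\le\exp(-2t^2/\sum c_i^2)$.
- *Poisson tail*: $\Pr(\mathrm{Poi}(s)\ge s+t)\le\exp(-t^2/(2(s+t)))$.

## IV. Analyzing Monotone Sketches

### A. Blocking

Fix a level $k>0$, and let $\mu$ be the uniform distribution on the first $L$ items of the universe. For a given seed and $j\in J(x)$, let $A_j(x)=\{c:r_{x,j}(c)\ge k\}$. These sets are upward closed, so any two of them are nested.

**Definition** Item $y$ *blocks* $x$ at $j$ if both probe $j$ and $A_j(y)\subseteq A_j(x)$. Denote by $v_j(x)$ the $\mu$-measure of the items that block $x$ at $j$.

*Lemma 4.1:* **Blocking lemma:** Consider a stream with $D=D_k$. Suppose that, under every renaming of its items, every absent item has estimate at least $k$ with probability at most $\delta$. Then for every $s>0$,
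$$\delta+\Pr(\mathrm{Poi}(s)>D)+\frac{(N+1)^2}{L}\ \ge\ E\prod_{j\in J(x)}\left(1-e^{-s\,v_j(x)}\right),$$
where the expectation is over the seed and $x\sim\mu$.

**Proof** Draw the query $x$ and the names of all items independently from $\mu$. They are distinct except with probability at most $(N+1)^2/L$. Let the $D$ frequent items take the first $D$ names of an i.i.d. sequence $y_1,y_2,\dots$.

If $f_y\ge k$, then $C_j\in A_j(y)$ for all $j\in J(y)$, because the sketch never underestimates. So if $x$ is blocked at every $j\in J(x)$ by one of $y_1,\dots,y_D$, then $\hat f_x\ge k$. This blocking event thus has probability at most $\delta+(N+1)^2/L$.

Now replace $D$ by an independent variable $P\sim\mathrm{Poi}(s)$. This raises the probability by at most $\Pr(P>D)$. The set $\{y_1,\dots,y_P\}$ contains each name independently. Given the seed and $x$, blocking at $j$ is an increasing event of probability $1-e^{-sv_j(x)}$. Harris's inequality completes the proof. ∎

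*Lemma 4.2:* **Priority lemma:** For every seed, counter $j$ and $v\ge0$,
$$\mu\{x: j\in J(x),\ v_j(x)\le v\}\le v.$$

**Proof** Suppose the set is nonempty, and choose in it an item $x$ with the largest $A_j(x)$. Every item of the set blocks $x$ at $j$. Hence, the set has measure at most $v_j(x)\le v$. ∎

### B. The Lower Bound

*Theorem 4.3:* Let a monotone sketch with $m$ counters satisfy the assumption of Lemma 4.1, with $D\ge1$. For $\gamma\in(0,1)$, put $s=(1-\gamma)D$ and $\delta'=\delta+e^{-\gamma^2D/2}$. Then:

- (a) if every item probes at most $d$ counters, $\delta'\ge\Psi_d(ds/m)$;
- (b) in all cases, $\delta'\ge\exp(-\pi^2m/(6s))$;
- (c) if the sketch is unscaled, $\delta'\ge\exp(-m\ln^22/s)$.

**Proof** We have $\Pr(\mathrm{Poi}(s)>D)\le e^{-\gamma^2D/2}$. It therefore suffices to bound the right side of Lemma 4.1 uniformly in $L$, and then let $L\to\infty$.

(a) Pad the list $(v_j(x))_{j\in J(x)}$ to length $d$ with the value $\infty$, and shuffle it uniformly to get $V_1,\dots,V_d$. Summing Lemma 4.2 over the counters shows that the distribution function of $V_i$ satisfies $H(v)\le mv/d$.

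Choose $U_i$ uniformly between $H(V_i-)$ and $H(V_i)$. Then $U_i$ is uniform on $(0,1]$, and $V_i\ge dU_i/m$. Hence, $E\prod_i(1-e^{-sV_i})\ge\Psi_d(ds/m)$.

(b) By Jensen's inequality,
$$\Psi_d(\lambda)\ge\exp\left(-d\int_0^1\varphi(\lambda u)\,du\right)\ge\exp\left(-\frac{\pi^2d}{6\lambda}\right).$$
Apply (a) with $d=m$.

(c) Here $v_j(x)$ equals $p_j$, the measure of all items that probe $j$. By Jensen's inequality, the right side of Lemma 4.1 is at least $e^{-I(s)}$, where
$$I(s)=E\sum_{j:\,p_j>0}p_j\,\varphi(sp_j).\tag{1}$$
Each term of the sum is at most $\ln^22/s$. ∎

Taking $\gamma=2\sqrt{\ln(1/\delta)/D}$ gives $\delta'=\delta+\delta^2$, and hence the following.

*Corollary 4.4:* Let $\delta\to0$ and $\ln(1/\delta)=o(D)$. Up to a factor of $1-o(1)$, the number of counters is at least

- $(6/\pi^2)\,D\ln(1/\delta)$ for monotone sketches,
- $D\ln(1/\delta)/\ln^22$ for unscaled sketches, and
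- $dD(\Lambda_d/\delta)^{1/d}$ for monotone sketches with at most $d$ probes per item, where $d$ is fixed.

An unscaled sketch loses more when it must serve many accuracies at once.

*Theorem 4.5:* Let $1\le t_0<T\le\sqrt{m/8}$. Suppose that an unscaled sketch with $m'$ counters satisfies $\Pr(\hat f_x-f_x\ge tN/m)\le e^{-t}$ for all streams, all items and all $t\in[t_0,T]$. Then
$$m'\ge\frac{3}{\pi^2}\,m\ln\frac{T}{3t_0}.$$

**Proof** Fix $L\ge(m+1)^2e^{T}$. For $t\in[t_0,T]$, take a stream of $\lfloor m/t\rfloor$ distinct items, so that $tN/m\le1$. Apply Lemma 4.1 with $k=1$ and $s=m/(2t)$. The Poisson term is at most $e^{-s/4}\le e^{-t}$. Hence, $3e^{-t}\ge e^{-I(s)}$, that is, $I(m/(2t))\ge t-\ln3$.

On the other hand, each term of (1) integrates over $s$ to $\pi^2/6$. Therefore,
$$\frac{\pi^2m'}{6}\ge\int_0^\infty I(s)\,ds\ge\frac m2\int_{t_0}^T\frac{t-\ln3}{t^2}\,dt\ge\frac m2\ln\frac{T}{3t_0}.\qquad∎$$

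### C. The Scaled Layered Counting Sketch

**Definition** A *scale* is a strictly increasing, unbounded function $g:\{0,1,\dots\}\to[0,\infty)$ with $g(0)=0$. In a *scaled LCS*, each probe $(x,j)$ has a scale $g_{x,j}$, and it records level $\ell$ in layer $g_{x,j}(\ell)$. The counters start at zero and follow Algorithm 1.

With identity scales, this is ordinary conservative update.

**Algorithm 1** Scaled LCS operations

```
function ESTIMATE(x)
    return min over j in J(x) of max{ l : g[x,j](l) <= C[j] }
function ADD(x)
    l = ESTIMATE(x) + 1            // the level of this insertion
    for j in J(x) do
        C[j] = max(C[j], g[x,j](l))
```

*Lemma 4.6:* A scaled LCS has the following properties.

- (a) It is a monotone sketch.
- (b) An insertion raises a counter by at most the largest step of the scale used.
- (c) If a counter is probed by $B$ insertions in total, all with scales equal to the identity on $[0,B]$, then these insertions have levels at most $B$.

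**Proof** Counters never decrease, and each insertion of $x$ raises its estimate. This gives (a). Before an insertion at level $\ell$, each probed counter is at least $g(\ell-1)$, which gives (b). For (c), induction shows that the $b$-th insertion finds the counter at most $b-1$. It thus has level at most $b$, and it leaves the counter at most $b$. ∎

To limit inflation we use a *guard row*. This is a separate array of $W_0$ counters, in which every item has one uniform probe with the identity scale. By Lemma 4.6(c), the level of $y$ never exceeds $f_y$ plus the total count of the other items in its guard counter.

*Lemma 4.7:* **Guard lemma:** Let items with weights $b_y\ge0$, of total at most $B$, be hashed independently and uniformly to $W_0$ counters. Let $e_y$ be the total weight of the other items in the counter of $y$. If $h,F>0$ and $q\ge B/(hW_0)$, then
$$\Pr\left(\sum_y\min(b_y,F)\ln\left(1+\frac{e_y}{h}\right)>4qB\right)\le2e^{-qB/F}.$$

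**Proof** Order the items, and write $e_y=e_y^-+e_y^+$ for the contributions of the earlier and the later items. Then
$$\ln(1+e_y/h)\le\ln(1+e_y^-/h)+\ln(1+e_y^+/h).$$
Put $w_y=\min(b_y,F)/F\le1$. Given the positions of the earlier items, $e_y^-$ has mean at most $B/W_0$. By concavity, the conditional mean of $(1+e_y^-/h)^{w_y}$ is at most $e^{qw_y}$. Hence,
$$E\exp\Big(\sum_yw_y\ln(1+e_y^-/h)\Big)\le e^{qB/F}.$$
By Markov's inequality, the sum in the exponent exceeds $2qB/F$ with probability at most $e^{-qB/F}$. The same holds for $e^+$, by reversing the order. ∎

### D. Harmonic Scales

*Theorem 4.8:* For every $\eta\in(0,1)$ there are $t_0,c>0$ with the following property. Whenever $t_0\le T\le c\sqrt m$, there is a scaled LCS with $m$ counters and $O_\eta(T)$ probes per item such that
$$\Pr\left(\hat f_x-f_x\ge tN/m\right)\le e^{-(\pi^2/6-\eta)t}$$
for every stream, every item $x$ and every $t\in[t_0,T]$.

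**Proof** *Construction.* Fix a small $\gamma\in(0,1/10)$. Use $n=\lfloor(1-\gamma)m\rfloor$ main counters, and let the remaining $W_0\ge\gamma n$ counters form a guard row. Put
$$i_0=\lceil4\gamma^{-6}\rceil,\qquad d=\lceil T/\gamma\rceil.$$
Besides its guard probe, each item has probes numbered $i_0+1,\dots,d$, placed at distinct, uniformly random main counters. Probe $i$ has the scale $\ell\mapsto\ell/i$.

For large $t_0$ and small $c$, we have $i_0<d\le\min(2T/\gamma,\gamma n)$ and $n\ge(1-2\gamma)m$. Let $z=N/n$ and $a=\gamma^2z$. Fix $x$ and $t\le T$. We bound the probability that $\hat f_x-f_x\ge tz$.

*Step 1: few counters are noisy.* Call $y\ne x$ a *giant* if $f_y>F=Nd/(\gamma n)$. There are at most $\gamma n/d$ giants, so they probe at most $\gamma n$ main counters.

Let $e_y$ be the total count of the other items in the guard counter of $y$. For a non-giant $y\ne x$, call its probe $i$ *tame* if $e_y\le ai$, and *wild* otherwise. A tame probe only writes values up to $(f_y+e_y)/i\le f_y/i+a$. By Lemma 4.6(b), a wild probe raises its counter by at most $f_y/i$ in total. We call this amount its *load*.

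Summing over the non-giants, the total load is at most
$$\sum_yf_y\sum_{i_0<i<e_y/a}\frac1i\ \le\ \sum_yf_y\ln\left(1+\frac{e_y}{ai_0}\right).$$
Apply Lemma 4.7 with $b_y=f_y$, $B=N$, $h=ai_0$ and $q=\gamma^3/4$. The choice of $i_0$ makes this $q$ admissible. Except with probability $2e^{-\gamma^4n/(4d)}$, the total load is at most $\gamma^3N=\gamma na$.

Call a main counter *noisy* if a giant probes it or if its load exceeds $a$. Outside the exceptional event, at most $2\gamma n$ counters are noisy.

*Step 2: few counters are covered.* For $0<u\le1/\gamma$, call a main counter *$u$-covered* if it receives a probe $i$ of some $y\ne x$ with $f_y/i\ge(1-2\gamma)z/u$. Let $n_y$ be the number of such probes of $y$. Then $n_y\le d$, and
$$\sum_yn_y\le\sum_y\frac{uf_y}{(1-2\gamma)z}\le\frac{un}{1-2\gamma}.$$
Since $n_y\le\gamma n$, a given counter is uncovered with probability
$$\prod_y(1-n_y/n)\ge\exp\Big(-\sum_y\frac{n_y}{(1-\gamma)n}\Big)\ge e^{-u/(1-3\gamma)}.$$
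Rehashing $y$ changes the number of covered counters by at most $n_y$, and $\sum n_y^2\le2dn/\gamma$. By bounded differences, except with probability $e^{-\gamma^3n/d}$, at most
$$n\left(1-e^{-u/(1-3\gamma)}+\gamma\right)$$
counters are $u$-covered. We require this for the at most $d$ values $u=i/t$ with $i_0<i\le t/\gamma$.

*Step 3: one clean probe suffices.* Suppose that probe $i\le t/\gamma$ of $x$ lands on a counter that is neither noisy nor $u$-covered, where $u=i/t$. This counter is at most the largest tame write, plus its load, plus the increments caused by $x$. It is thus smaller than
$$(1-2\gamma)\frac zu+2a+\frac{f_x}{i}\ \le\ \frac zu+\frac{f_x}i,$$
because $a\le\gamma z/u$. Multiplying by $i$ gives $\hat f_x<f_x+tz$.

The noisy and covered sets do not depend on the main probes of $x$. Expose these probes one at a time. Each is uniform over at least $(1-\gamma)n$ counters. So, given the earlier probes and the bounds of Steps 1 and 2, probe $i$ fails to be clean with probability at most $\psi(i/t)$, where
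$$\psi(u)=\min\left\{1,\ \frac{1-e^{-u/(1-3\gamma)}+3\gamma}{1-\gamma}\right\}.$$
Altogether,
$$\Pr(\hat f_x-f_x\ge tz)\le\prod_{i_0<i\le t/\gamma}\psi(i/t)+(d+2)\,e^{-\gamma^4n/(4d)}.\tag{2}$$

*Step 4: choosing the constants.* The function $\ln\psi$ is continuous on $[0,1/\gamma]$. As $t\to\infty$, the product in (2) is therefore
$$\exp\Big(t\int_0^{1/\gamma}\ln\psi(u)\,du+o(t)\Big).$$
By monotone convergence, the integral tends to $-\pi^2/6$ as $\gamma\downarrow0$.

Next, $\gamma^4n/(4d)\ge\gamma^5T/(16c^2)$, which is at least $3T$ for small $c$. The last term of (2) is then at most $e^{-2T}$ for large $t_0$.

Finally, apply (2) with $tn/m\ge(1-2\gamma)t$ in place of $t$. Choosing $\gamma$ small, then $c$ small and $t_0$ large, proves the theorem. ∎

### E. Known Distributions

We now take the viewpoint of [8], in which the histogram is known and the goal is error below a given $k$.

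**Definition** A family of pairs (histogram, $k$) is *regular* if for every $\gamma\in(0,1)$ there are $\beta\in(0,1/4]$ and $K\ge1$ such that every member with large enough $D=D_k$ satisfies two conditions:

- $D_{(1-2\beta)k}\le(1+\gamma)D$.
- Deleting the $\lfloor\gamma D\rfloor$ most frequent items leaves at most $KDk$ insertions.

*Theorem 4.9:* Consider a regular family, with $\delta\to0$ and $\ln(1/\delta)=o(D)$. A scaled LCS configured for the given histogram, $k$ and $\delta$ can achieve $\Pr(\hat f_x-f_x\ge k)\le\delta$, for every arrival order and every item, using

- (a) $(6/\pi^2+o(1))\,D\ln(1/\delta)$ counters; or
- (b) $d$ probes per item and $(1+o(1))\,dD(\Lambda_d/\delta)^{1/d}$ counters, for any fixed $d\ge2$.

**Proof** *Construction.* Fix $\gamma$, take $\beta$ and $K$ from the definition, and put
$$\Delta=\beta k,\quad k_0=k-\Delta,\quad R=\lceil1/\gamma\rceil,\quad G=\lceil2K/(\beta\gamma)\rceil,\quad \tau=\Delta/(4G^R).$$
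Use $d$ independently hashed rows of $W$ counters each. Every item independently draws $(U_1,\dots,U_d)$ from a coupling that is specified below. Its *rank* in row $i$ is $p=\lceil RU_i\rceil$, and its scale in that row is
$$g_p(\ell)=\min(\ell,k_0)+G^{R-p}\max(\ell-k_0,0).$$

Fix $x$. An item $y\ne x$ is *heavy* if $f_y\ge k_0-\Delta$, and *light* otherwise. It is a *giant* if it is among the $\lfloor\gamma D\rfloor$ most frequent items, so every giant is heavy. It is *promoted* if it is ever inserted at a level above $k_0$.

*When a row fails.* Consider the counter of $x$ in some row, where $x$ has rank $p$. Items that are never promoted only write values up to $k_0$. By Lemma 4.6(b), the reading of $x$ is at most
$$k_0+f_x+\sum_yG^{\,p-p(y)}f_y,$$
where the sum runs over the promoted items $y\neq x$ in this counter and $p(y)$ is the rank of $y$. If $\hat f_x-f_x\ge k$, this sum is at least $\Delta$ in every row. So in every row, the counter of $x$ holds one of the following:

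1. a heavy item of rank at most $p$;
2. a giant;
3. non-giants of total count at least $G\Delta/2$;
4. promoted light items of total count at least $2\tau$.

Indeed, if none of these holds, then the ranks above $p$ contribute less than $\Delta/2$, and so do the remaining ranks.

In each row, at most $\gamma D$ counters are of type 2, and at most $\gamma D$ are of type 3. There are at most $(1+\gamma)D$ heavy items. By bounded differences, except with probability $dRe^{-\gamma^2D}$, in every row and for every $p$ at most $(p/R+2\gamma)D$ of them have rank at most $p$. For the rank of $x$ in row $i$, this number is at most $(U_i+3\gamma)D$, where $(U_i)$ now denotes the vector of $x$. It remains to control type 4.

*Part (a).* Add a guard row. Let $Y$ be the set of light items whose guard counter receives total count above $\Delta$ from other items. By Lemma 4.6(c), every promoted light item is in $Y$.

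Apply Lemma 4.7 with
$$b_y=\min(f_y,k),\quad B=(K+1)Dk,\quad h=\Delta,\quad F=k,\quad q=\frac{\tau\gamma D}{4B}.$$
This $q$ is a positive constant, so a guard of $O(D)$ counters suffices. Truncating the counts at $k$ preserves $e_y>\Delta$ for $y\in Y$. Hence, except with probability $e^{-\Omega(D)}$, the total count of $Y$ is at most $4qB/\ln2\le2\tau\gamma D$. In that case, at most $\gamma D$ counters per row receive count $2\tau$ or more from $Y$.

Fix $\lambda>0$, let $W=\lceil D/\lambda\rceil+1$, and use the stratified coupling. Condition on the guard row and on the vectors $(U_i)$ of all items, outside the exceptional events. The set $Y$ is then fixed, and the main rows are independent. With type 4 enlarged to count all of $Y$, row $i$ fails with probability at most
$$1-(1-1/W)^{(U_i+3\gamma)D}+3\gamma\lambda\ \le\ 1-e^{-\lambda U_i}+6\gamma\lambda.$$
Since $U_i\le\sigma(i)/d$,
$$\Pr(\hat f_x-f_x\ge k)\le\prod_{i=1}^d\min\left\{1,\,1-e^{-\lambda i/d}+6\gamma\lambda\right\}+d\,e^{-\Omega(D)}.$$

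Given $\eta\in(0,1)$, choose $\lambda$ large and then $\gamma$ small, so that
$$\int_0^\lambda\ln\min\{1,1-e^{-u}+6\gamma\lambda\}\,du<-(\pi^2/6-\eta).$$
Take $d=\lceil\lambda\ln(2/\delta)/(\pi^2/6-\eta)\rceil$. By convergence of Riemann sums, the product is at most $\delta/2$ for small $\delta$. The last term is also at most $\delta/2$, because $\ln(1/\delta)=o(D)$. The number of counters is
$$dW+O(D)=(1+o(1))\,\frac{D\ln(1/\delta)}{\pi^2/6-\eta}.$$
As $\eta$ is arbitrary, (a) follows.

*Part (b).* There is no guard row. Instead, row $i'=i+1\pmod d$ serves as the guard of row $i$. Let $\lambda=D/W$, and suppose that $\lambda\to0$.

Call a counter *busy* if the items other than $x$ give it total count at least $\tau$. Each row has at most $K'D$ busy counters, where $K'=1+Kk/\tau$ is a constant. Counters of all four types are busy.

Let $Y_i$ be the set of light items $y$ whose counter in row $i'$ receives total count above $\Delta$ from items other than $x$ and $y$. By Lemma 4.6(c), a promoted light item either lies in $Y_i$ or shares the counter of $x$ in row $i'$. So type 4 in row $i$ implies one of two events:

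- (4a) The counter of $x$ in row $i$ receives count at least $\tau$ from $Y_i$.
- (4b) Light items of total count at least $\tau$ share the counters of $x$ in both rows $i$ and $i'$.

For a given $i$, at most $K'D$ pairs of counters can cause (4b). An error also requires the other $d-2$ counters of $x$ to be busy. The probability of an error together with (4b) is therefore at most
$$d\cdot\frac{K'D}{W^2}\,(K'\lambda)^{d-2}=O(\lambda^d/D)=o(\lambda^d).$$

Each light item lies in $Y_i$ with probability at most $K'\lambda$. So the total count of $Y_i$ has mean $o(Dk)$. By Markov's inequality, with probability $1-o(1)$ at most $\gamma D$ counters in each row are of type (4a).

Thus, with probability $1-o(1)$ over the other items, every row $i$ has at most $(U_i+6\gamma)D$ counters of types 1, 2, 3 or (4a). It never has more than $K'D$ of them. The positions of $x$ are independent of these sets, so
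$$\Pr(\hat f_x-f_x\ge k)\le\lambda^d\Big(E\prod_i(U_i+6\gamma)+o(1)\Big).$$
Given $\eta>0$, a nearly optimal coupling and a small $\gamma$ make the expectation smaller than $\Lambda_d+\eta/2$. Take $W=\lceil D((\Lambda_d+\eta)/\delta)^{1/d}\rceil$, which makes $\lambda\to0$ and the bound at most $\delta$. As $\eta$ is arbitrary, (b) follows. ∎

## V. Results

### A. Arbitrary Streams

*Corollary 5.1:* Let $\delta\to0$ and $\varepsilon\ln(1/\delta)\to0$. The least number of counters in a monotone sketch with the $(\varepsilon,\delta)$ guarantee is
$$\left(\frac6{\pi^2}+o(1)\right)\frac{\ln(1/\delta)}{\varepsilon},$$
and a scaled LCS attains it. Every unscaled sketch needs at least $\pi^2/(6\ln^22)-o(1)$ times as many, where $\pi^2/(6\ln^22)>3.42$.

**Proof** For the lower bounds, apply Corollary 4.4 to $\lfloor1/\varepsilon\rfloor$ items of equal count $k$, noting that $\varepsilon N\le k$. For the upper bound, apply Theorem 4.8 with $t=T=\ln(1/\delta)/(\pi^2/6-\eta)$ and $m=\lceil t/\varepsilon\rceil$. Its hypothesis holds because $T^2/m\le\varepsilon t\to0$. ∎

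Taking $\eta=1/2$ and $T=\Theta(\sqrt m)$ in Theorems 4.8 and 4.5 gives an unbounded gap. The harmonic sketch achieves the tail $e^{-t}$ throughout $[t_0,T]$ with $m$ counters, whereas every unscaled sketch needs $\Omega(m\log m)$.

### B. Zipf Histograms

Fix $\alpha>1$, let $f_i=\lfloor A/i^\alpha\rfloor$, and let $k$ be a positive integer. Then $D=\lfloor(A/k)^{1/\alpha}\rfloor$, so $A<k(D+1)^\alpha$. It follows that
$$D_{(1-2\beta)k}\le\frac{D+1}{1-2\beta},\qquad \sum_{i>\lfloor\gamma D\rfloor}f_i=O_{\alpha,\gamma}(Dk).$$
The family is therefore regular, with $\beta=\gamma/8$.

Corollary 4.4 and Theorem 4.9 now give the last column of the following table. The middle column follows from the bound $FP(D)\ge(1-e^{-dD/m})^d$ of [8]. All entries hold up to a factor of $1+o(1)$, as $\delta\to0$ with $\ln(1/\delta)=o(D)$.

| Hash functions | CU-Sketch needs at least | Optimum for monotone sketches |
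|---|---|---|
| unrestricted | $D\ln(1/\delta)/\ln^22$ | $(6/\pi^2)\,D\ln(1/\delta)$ |
| fixed $d\ge2$ | $dD\,\delta^{-1/d}$ | $\Lambda_d^{1/d}\,dD\,\delta^{-1/d}$ |

The factor $\Lambda_d^{1/d}$ lies between $0.36$ and $0.42$ for every $d\ge2$. In particular, the improvement does not depend on using many hash functions.

### C. Counter Width

A harmonic counter holds a fraction $\ell/i$ with $\ell\le N$ and $i\le d$. It thus needs at most $\lceil\log_2d\rceil$ bits more than a standard $\log_2N$ bit counter. In Corollary 5.1 this overhead is $\log_2\ln(1/\delta)+O_\eta(1)$ bits, and in Theorem 4.9 it is $O_\eta(1)$ bits. Here $\eta$ is the permitted loss in the leading constant. The savings in counters carry over to bits whenever these terms are $o(\log N)$.

## VI. Discussion

The Bloom filter bound of [8] reflects the decision to record each level in a single layer. Once every probe may choose its own layers, the constant $\ln^22$ is replaced by $\pi^2/6$. No further change to the hashing, the update rule or the counter precision can improve on it, as long as the sketch never underestimates and answers with a minimum of monotone readings.

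The upper bounds are asymptotic. The auxiliary constants in their proofs are large, and we have not measured the sizes at which the gain appears in practice. Theorem 4.9 does not cover long tailed Zipf histograms with $\alpha\le1$, although Theorems 4.3 and 4.8 apply to them.

Two questions remain. The first is whether a linear sketch with a minimum estimator can reach $6/\pi^2$ on all streams, or whether conservative update is essential. The second is whether the lower bound survives occasional underestimates, such as those caused by probabilistic counter compression.
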